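\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Ext}{\mathrm{Ext}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{The complexity of weakly convex minimization\\ is sublinear in the initial gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an $L$-Lipschitz, $\rho$-weakly convex problem with initial gap $\Delta$, the proximal stochastic subgradient method makes the gradient of the Moreau envelope smaller than $\varepsilon$ with $O(\rho\Delta L^2/\varepsilon^4)$ oracle calls. We prove that, under the same assumptions and in every dimension, this count can be divided by $\exp\big(c\,(\varepsilon^2L^{-2}\log(\rho\Delta/\varepsilon^2))^{1/3}\big)$. Hence the complexity is $o(\rho\Delta)$ at every fixed accuracy, and the exponential restriction on the gap in the recent matching lower bounds is necessary. We also show that no fixed power of $\rho\Delta$ can be saved.
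\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}~\varphi(x):=g(x)+r(x).
\end{equation}
Here $r\colon\R^d\to\R\cup\{\infty\}$ is a known proper closed convex function. The function $g\colon\R^d\to\R$ is $L$-Lipschitz and $\rho$-weakly convex, that is, $g+\frac\rho2\|\cdot\|^2$ is convex. It is seen only through stochastic subgradients with second moment at most $L^2$. The standard algorithm for \eqref{eq:problem} is the proximal stochastic subgradient method
\[
x_{t+1}=\prox_{\alpha_t r}\big(x_t-\alpha_tG(x_t,\xi_t)\big).
\]

Progress on such problems is measured through the \emph{Moreau envelope}
\[
\varphi_{\lambda}(x):=\min_y\Big\{\varphi(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\}.
\]
For $\lambda<1/\rho$ the minimizer $\hat x=\prox_{\lambda\varphi}(x)$ is unique, the envelope is $C^1$, and $\nabla\varphi_\lambda(x)=(x-\hat x)/\lambda$ belongs to $\partial\varphi(\hat x)$. A small envelope gradient therefore certifies a small subgradient at a nearby point. Given a starting point $x_0\in\dom r$ and a number $\Delta\geq\varphi_{1/(2\rho)}(x_0)-\inf\varphi$, our goal is a point $x$ with
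\begin{equation}\label{eq:goal}
\EE\|\nabla\varphi_{1/(2\rho)}(x)\|^2\leq\varepsilon^2 .
\end{equation}
Up to scaling, this task has two parameters,
\[
N:=\frac{L^2}{\varepsilon^2}\qquad\text{and}\qquad K:=\frac{\rho\Delta}{\varepsilon^2}.
\]
Enlarging $L$ and $\Delta$ if necessary, we assume $N,K\geq1$ throughout.

Davis and Drusvyatskiy \cite[Theorem 2.5]{DD18} proved that $O(NK)=O(\rho\Delta L^2/\varepsilon^4)$ steps of the method above achieve \eqref{eq:goal}; see also \cite{DD19,DG19}. To our knowledge, this has remained the best dimension-free bound for all $N$ and $K$, even with exact subgradients. It was recently shown to be optimal over a wide range. Li and Pan \cite[Theorem 3.1]{LP26} proved that if
\begin{equation}\label{eq:LP}
\min\{N,K\}\geq512^2\qquad\text{and}\qquad K\leq Ne^{N/200},
\end{equation}
then every randomized method needs $2^{-29}NK$ queries to reach $\|\nabla\varphi_{1/(2\rho)}(x)\|\leq\varepsilon$ with any fixed positive probability. This holds even if $r=0$ and the oracle returns values and full subdifferentials. Liu and Wu \cite{LW26} ask how far the linear dependence on the gap persists. They independently prove a lower bound of order $NK$, which also stops at $K=e^{\Theta(N)}$. In fixed dimension $d$, they give a method that uses $O_d(N^{(d-1)/2}(1+\log K)^d)$ exact function values. These results leave open whether the dimension-free complexity is of order $NK$ for all gaps.

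We show that it is not. Under the assumptions of \cite[Theorem 2.5]{DD18}, the guarantee \eqref{eq:goal} can be achieved with
\begin{equation}\label{eq:main}
C\cdot NK\cdot\exp\left(-c\Big(\frac{\log K}{N}\Big)^{1/3}\right)
\end{equation}
oracle calls, where $C,c>0$ are universal constants. This bound is never of larger order than $NK$. For fixed $L$ and $\varepsilon$, it improves on $NK$ by more than any power of $\log(\rho\Delta)$. Together with \eqref{eq:LP}, it shows that the bound of \cite{DD18} stops being optimal at $\log K\asymp N$. For smooth Lipschitz functions, the same argument improves the classical complexity bounds of gradient descent and of the stochastic gradient method.

The method adds extrapolation to subgradient steps. Having moved from $x$ to $y$, it tries the point $2y-x$, and keeps it if the objective drops almost as much as a second round of work would guarantee. If the attempt fails, Lipschitz continuity forces the actual trajectory to bend. A path of bounded speed cannot bend at most places on many scales at once, so a constant fraction of the work is skipped. Nesting this construction gives \eqref{eq:main}.

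The ingredients have a history. The trial point $2y-x$ is the pattern move of Hooke and Jeeves \cite{HJ61}. That Lipschitz maps are nearly affine at most scales is the principle of quantitative differentiation \cite{Dor85,Jon90,BJLPS99}. Descending on the envelope with an inner subgradient method is due to Davis and Grimmer \cite{DG19}, and estimating an increment by a gradient at a random point of a segment is used in \cite{ZLJJS20}. The new step is to turn multiscale straightness into a saving of oracle calls, on a trajectory that is itself changed by every accepted extrapolation.

The result has limits. The saving appears only when $\log K$ is large compared with $N$. By \eqref{eq:LP}, no method can do otherwise, and in particular the exponent in $\varepsilon^{-4}$ is unchanged when the other parameters are fixed. We count only calls to the oracle for $g$, and we make no attempt at practical constants. Finally, we do not determine the exact order of the complexity beyond the threshold. We do prove that, for fixed small $\varepsilon/L$, it grows at least as fast as $K^{1-O((\varepsilon/L)^{1/3})}$.

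Section~\ref{sec:ext} analyzes extrapolation for an abstract descent routine. Section~\ref{sec:prox} applies it to \eqref{eq:problem} and proves \eqref{eq:main}. Section~\ref{sec:smooth} treats smooth objectives, and Section~\ref{sec:lower} contains the lower bound.

\section{Convergence guarantees}
We use the oracle model of \cite{DD18}. Fix a probability space $(\Omega,\mathcal F,P)$ and assume the following.
\begin{enumerate}
\item[(A1)] Independent samples $\xi\sim P$ are available.
\item[(A2)] The oracle is a measurable map $G\colon U\times\Omega\to\R^d$, where $U\supset\dom r$ is open, and $\EE_\xi G(x,\xi)\in\partial g(x)$ for $x\in U$.
\item[(A3)] The function $g$ is $L$-Lipschitz, and $\EE_\xi\|G(x,\xi)\|^2\leq L^2$ for $x\in\dom r$.
\end{enumerate}
An oracle call is one evaluation of $G$ with a fresh sample. The numbers $\rho,L,\Delta,\varepsilon$ are known. We write $\mathbb B(x,R)$ for a closed Euclidean ball, and $C,c$ for positive universal constants.

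\subsection{Extrapolating a descent routine}\label{sec:ext}
In this section we consider any function $f=\psi+q$ on $\R^d$, where $\psi$ is $L$-Lipschitz and $q$ is a known finite convex function. On a first reading one may take $q=0$.

A move from $x$ to $x^+$ is a \emph{$(D,s)$-step} if
\[
\|x^+-x\|\leq D\qquad\text{and}\qquad f(x^+)\leq f(x)-sD .
\]
Fix $\theta\in(0,1)$. A \emph{comparison} of two points $y,z$ returns a number $\mathrm{Cmp}(y,z)$. It is \emph{accurate} if
\[
\big|\mathrm{Cmp}(y,z)-(f(z)-f(y))\big|\leq\theta L\|z-y\| .
\]
Let $\cA$ be a routine, possibly randomized, that moves its input by at most $D$. Algorithm~\ref{alg:ext} builds from it a routine $\Ext_k$ that stands in for $2^k$ consecutive calls to $\cA$.

\medskip
\begin{algorithm}[H]
\KwData{a point $x$, a level $k\geq0$, a routine $\cA$, and parameters $D,s,\theta$}
If $k=0$, {\bf return} $\cA(x)$.\\
Set $y=\Ext_{k-1}(x)$ and $\ell=2^{k-1}D$.\\
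Among the minimizers of $q$ on $\mathbb B(2y-x,\theta\ell)\cap\mathbb B(y,\ell)$, let $z$ be the one nearest to $2y-x$.\\
If $\mathrm{Cmp}(y,z)\leq-(s-7\theta L)\ell$, {\bf return} $z$ (the jump is \emph{accepted}).\\
Otherwise {\bf return} $\Ext_{k-1}(y)$ (the jump is \emph{rejected}).
\caption{Multiscale extrapolation $\Ext_k(x)$}\label{alg:ext}
\end{algorithm}
\medskip

By induction, $\Ext_k$ moves its input by at most $2^kD$. Hence $2y-x$ lies in both balls and $z$ is well defined. When $q=0$, we simply have $z=2y-x$. The following statement is deterministic.

\begin{thm}[Saving one eighth of the work]\label{thm:ext}
Fix an integer $b\geq8\theta^{-2}$. Consider a completed call to $\Ext_b$ in which every call to $\cA$ makes a $(D,s)$-step and every comparison is accurate. Then this call makes a $(2^bD,\,s-8\theta L)$-step, and it calls $\cA$ at most $\frac78\cdot2^b$ times.
\end{thm}

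\begin{proof}
Give the call a row of $2^b$ slots. A call to $\Ext_k$ occupies a dyadic block of $2^k$ slots, and its first recursive call occupies the left half. If the jump is rejected, the second recursive call occupies the right half. If the jump is accepted, we call the slots of the right half \emph{skipped}. Each slot that is not skipped corresponds to exactly one call to $\cA$.

An accepted jump satisfies $f(z)-f(y)\leq-(s-8\theta L)\ell$. The move made by any call is a concatenation of steps of $\cA$ and accepted jumps. Therefore a call that occupies a block $I$, a fraction $\pi$ of which is skipped, decreases $f$ by at least
\begin{equation}\label{eq:drop}
(s-8\theta L\pi)\,|I|\,D .
\end{equation}
Since $\pi\leq1$, the first claim follows.

Next, give each slot a velocity. For a step of $\cA$ from $x$ to $x^+$ it is $(x^+-x)/D$, and for a slot skipped by a jump from $y$ to $z$ it is $(z-y)/\ell$. All velocities have norm at most one. Let $v_I$ be the average velocity over a dyadic block $I$. If $I$ is occupied by a call, then the displacement of that call is $|I|Dv_I$. Let $E_k$ be the average of $\|v_I\|^2$ over the dyadic blocks of size $2^k$, and let $I',I''$ be the left and right halves of $I$. The parallelogram law gives
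\begin{equation}\label{eq:energy}
E_{k-1}-E_k=\frac1{2^{b-k}}\sum_{|I|=2^k}\frac14\|v_{I'}-v_{I''}\|^2 .
\end{equation}

We claim that
\begin{equation}\label{eq:bend}
\|v_{I'}-v_{I''}\|>\theta\quad\text{whenever at most half of $I''$ is skipped.}
\end{equation}
Indeed, such a block $I$ is occupied by a call whose jump was rejected. Let $x,y,z,\ell$ be the variables of that call and let $w$ be its output. The rejection and \eqref{eq:drop} give, respectively,
\[
f(z)-f(y)>-(s-6\theta L)\ell,\qquad f(w)-f(y)\leq-(s-4\theta L)\ell .
\]
Thus $f(z)-f(w)>2\theta L\ell$. Now $v_{I'}-v_{I''}=(2y-x-w)/\ell$. If this vector had norm at most $\theta$, then $w$ would lie in the set over which $z$ minimizes $q$. We would get $q(z)\leq q(w)$ and $\|z-w\|\leq2\theta\ell$, and so $f(z)-f(w)\leq2\theta L\ell$. This contradiction proves \eqref{eq:bend}.

Finally, suppose that at most one eighth of all slots are skipped. A block that violates the hypothesis of \eqref{eq:bend} has more than a quarter of its slots skipped. Hence \eqref{eq:bend} applies to at least half of the blocks of each size $2^k$, $1\leq k\leq b$. By \eqref{eq:energy}, we obtain
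\[
1\geq E_0-E_b>b\,\theta^2/8\geq1,
\]
which is impossible. So more than one eighth of the slots are skipped.
\end{proof}

The saving does not depend on $\theta$, while the loss in slope is proportional to $\theta$. The construction can therefore be repeated many times. Set $\cA_0=\cA$, and let $\cA_{j+1}$ be the routine $\Ext_b$ built from $\cA_j$ with parameters $(2^{jb}D,\ s-8j\theta L,\ \theta)$.

\begin{cor}[Nested extrapolation]\label{cor:nest}
A call to $\cA_m$ makes at most $2^{mb}$ calls to $\cA$ and at most $2^{mb}$ comparisons. Suppose that $b\geq8\theta^{-2}$, that the call is completed, that all its calls to $\cA$ make $(D,s)$-steps, and that all its comparisons are accurate. Then it makes a $(2^{mb}D,\,s-8m\theta L)$-step and calls $\cA$ at most $(7/8)^m2^{mb}$ times.
\end{cor}

\begin{proof}
The recursion tree is a subtree of the binary tree of depth $mb$, with calls to $\cA$ at the leaves and one comparison at each inner node. This gives the first assertion. The second follows from Theorem~\ref{thm:ext} by induction on $m$.
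\end{proof}

\subsection{Extrapolated proximal stochastic subgradient method}\label{sec:prox}
We now return to \eqref{eq:problem} and set
\[
f:=\varphi_{1/(2\rho)},\qquad q:=r_{1/(2\rho)},\qquad\psi:=f-q,\qquad\sigma:=4L .
\]
The function $q$ is smooth and convex, and its gradient is computed from $\prox_{r/(2\rho)}$. Evaluating $q$ and minimizing it in Algorithm~\ref{alg:ext} require no oracle calls. The next lemma collects everything we need to know about the problem. Its proof adapts the argument of \cite[Lemmas 2.3 and 2.4]{DD18}.

\begin{lem}\label{lem:env}
The following hold for all $x,y\in\R^d$.
\begin{enumerate}
\item[(i)] $f(y)\leq f(x)+\langle\nabla f(x),y-x\rangle+\rho\|y-x\|^2$.
\item[(ii)] $\|\nabla\psi(x)\|\leq L$.
\item[(iii)] For each integer $B\geq1$, one can compute with $B$ oracle calls a random vector $V$ such that $\|V\|\leq L$ and $\EE\|V-\nabla\psi(x)\|^2\leq\sigma^2/B$.
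\end{enumerate}
\end{lem}

\begin{proof}
Let $\hat x=\prox_{\varphi/(2\rho)}(x)$. Expanding the square in $f(y)\leq\varphi(\hat x)+\rho\|y-\hat x\|^2$ gives (i). By optimality, there is $\hat\zeta\in\partial g(\hat x)$ with $2\rho(x-\hat x)-\hat\zeta\in\partial r(\hat x)$. Equivalently,
\begin{equation}\label{eq:fixed}
\hat x=\prox_{\alpha r}\big(\hat x-\alpha(\hat\zeta+2\rho(\hat x-x))\big)\qquad\text{for all }\alpha>0 .
\end{equation}
Put $y_0=\prox_{r/(2\rho)}(x)$, so that $\nabla\psi(x)=2\rho(y_0-\hat x)$. Take $\alpha=1/(2\rho)$ in \eqref{eq:fixed}. Since the proximal map is nonexpansive, we get $2\rho\|y_0-\hat x\|\leq\|\hat\zeta\|\leq L$. This is (ii).

For (iii), run $B$ proximal stochastic subgradient steps
\[
y_{t+1}=\prox_{\alpha_tr}\big(y_t-\alpha_t(G(y_t,\xi_t)+2\rho(y_t-x))\big),\qquad\alpha_t=\frac1{\rho(t+2)} .
\]
Let $d_t=\EE\|y_t-\hat x\|^2$. Weak convexity gives $\langle\zeta-\hat\zeta,y_t-\hat x\rangle\geq-\rho\|y_t-\hat x\|^2$ for every $\zeta\in\partial g(y_t)$. Using \eqref{eq:fixed} and $2\rho\alpha_t\leq1$, we find
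\begin{align*}
d_{t+1}&\leq\EE\big\|(1-2\rho\alpha_t)(y_t-\hat x)-\alpha_t(G(y_t,\xi_t)-\hat\zeta)\big\|^2\\
&\leq\big((1-2\rho\alpha_t)^2+2\rho\alpha_t(1-2\rho\alpha_t)\big)d_t+4\alpha_t^2L^2
=\frac t{t+2}\,d_t+\frac{4L^2}{\rho^2(t+2)^2}.
\end{align*}
Multiplying by $(t+1)(t+2)$ and summing yields $d_B\leq4L^2/(\rho^2B)$. It remains to let $V$ be the projection of $2\rho(y_0-y_B)$ onto $\mathbb B(0,L)$.
\end{proof}

Define
\[
m:=\Big\lfloor\frac1{64}\Big(\frac{\log K}N\Big)^{1/3}\Big\rfloor ,
\]
and suppose for now that $m\geq1$. Set
\[
\theta=\frac\varepsilon{64mL},\qquad b=\lceil8\theta^{-2}\rceil,\q\delta=\frac\varepsilon{8\rho},\qquad n=\lceil\sqrt K\rceil .
\]
Since $2^{18}m^3N\leq\log K$ and $b\leq2^{16}m^2N$, we have
\begin{equation}\label{eq:sizes}
1\leq N\leq2^{-18}\log K,\qquad\theta^{-2}\leq\log K,\qquad2^{mb}\leq K^{1/4},\qquad(7/8)^m\geq K^{-1/4}.
\end{equation}
The routine that we extrapolate is Algorithm~\ref{alg:desc}, with the convention $0/0=0$.

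\medskip
\begin{algorithm}[H]
\KwData{a point $u_0=x$}
{\bf Step} $t=0,\ldots,n-1$: compute the vector $V_t$ of Lemma~\ref{lem:env}(iii) at $u_t$, with $B=1+\lfloor128\sigma^2/\varepsilon^2\rfloor$, and set
\[
w_t=\nabla q(u_t)+V_t,\qquad u_{t+1}=u_t-\delta w_t/\|w_t\| .
\]
If $\frac1n\sum_t\|w_t\|\geq\varepsilon/2$, {\bf return} $u_n$.\\
Otherwise draw $t^*$ uniformly from $\{t:\|w_t\|\leq3\varepsilon/4\}$, {\bf halt} the entire method, and output $u_{t^*}$.
\caption{Descent routine $\cA(x)$}\label{alg:desc}
\end{algorithm}
\medskip

Write $e_t=\|w_t-\nabla f(u_t)\|$, and call a run of $\cA$ \emph{accurate} if $\frac1n\sum_te_t^2\leq\varepsilon^2/64$.

To compare $y$ and $z$, draw $J=\lceil32\theta^{-2}\log K\rceil$ independent uniform points on the segment $[y,z]$. At the $i$th point, compute the vector $V_i$ of Lemma~\ref{lem:env}(iii) with $B'=1+\lfloor4\sigma^2/(\theta L)^2\rfloor$ oracle calls. Then set
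\[
\mathrm{Cmp}(y,z)=q(z)-q(y)+\frac1J\sum_{i=1}^J\langle V_i,z-y\rangle .
\]

\begin{lem}\label{lem:acc}
Conditionally on the past, each run of $\cA$ and each comparison is accurate with probability at least $1-2K^{-4}$. An accurate run of $\cA$ either makes an $(n\delta,\varepsilon/4)$-step, or halts with
\[
\EE_{t^*}\|\nabla f(u_{t^*})\|^2\leq0.94\,\varepsilon^2 .
\]
\end{lem}

\begin{proof}
Each $e_t^2$ lies in $[0,4L^2]$ and has conditional mean at most $\varepsilon^2/128$. By the Azuma--Hoeffding inequality and \eqref{eq:sizes}, a run is inaccurate with probability at most $\exp(-n/(2^{17}N^2))\leq K^{-4}$.

In a comparison, the terms $\langle V_i,z-y\rangle$ are independent and bounded in absolute value by $L\|z-y\|$. By the fundamental theorem of calculus and Lemma~\ref{lem:env}(iii), their mean is within $\frac12\theta L\|z-y\|$ of $\psi(z)-\psi(y)$. Hoeffding's inequality bounds the probability of inaccuracy by $2\exp(-J\theta^2/8)\leq2K^{-4}$.

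Now consider an accurate run. Lemma~\ref{lem:env}(i) gives
\[
f(u_{t+1})\leq f(u_t)-\delta\big(\|w_t\|-e_t-\varepsilon/8\big),
\]
and the average of the $e_t$ is at most $\varepsilon/8$. If the run returns $u_n$, summing shows that $f$ drops by at least $n\delta\varepsilon/4$. If it halts, then at least $n/3$ indices satisfy $\|w_t\|\leq3\varepsilon/4$, by Markov's inequality. Therefore
\[
\big(\EE_{t^*}\|\nabla f(u_{t^*})\|^2\big)^{1/2}\leq\tfrac34\varepsilon+\tfrac{\sqrt3}8\varepsilon\leq\sqrt{0.94}\,\varepsilon .\qedhere
\]
\end{proof}

We can now state the full method.

\medskip
\begin{algorithm}[H]
\KwData{$x_0\in\dom r$ and the numbers $\rho,L,\Delta,\varepsilon$}
If $m=0$, run the method of \cite{DD18} and output its result.\\
Otherwise build $\cA_m$ from Algorithm~\ref{alg:desc}, with $D=n\delta$ and $s=\varepsilon/4$.\\
Starting from $x=x_0$, repeat $x\leftarrow\cA_m(x)$ until a run of $\cA$ halts the method.\\
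Abort and output $x_0$ if the number of runs of $\cA$ is about to exceed $64(7/8)^mK/n+K^{1/4}$, or the number of comparisons is about to exceed $65\sqrt K$.
\caption{Extrapolated proximal stochastic subgradient method}\label{alg:main}
\end{algorithm}
\medskip

\begin{thm}[Sublinear complexity]\label{thm:main}
Under (A1)--(A3), Algorithm~\ref{alg:main} outputs a point $\bar x$ with $\EE\|\nabla\varphi_{1/(2\rho)}(\bar x)\|^2\leq\varepsilon^2$. The number of oracle calls never exceeds
\[
C\cdot\frac{\rho\Delta L^2}{\varepsilon^4}\cdot\exp\left(-c\Big(\frac{\varepsilon^2}{L^2}\log\frac{\rho\Delta}{\varepsilon^2}\Big)^{1/3}\right).
\]
\end{thm}

\begin{proof}
If $m=0$, the exponential factor is at least $e^{-64c}$. The claim is then \cite[Theorem 2.5]{DD18}, with a constant stepsize of order $\varepsilon^2/(\rho L^2)$. So let $m\geq1$.

The abort rule permits at most $130\sqrt K$ runs and comparisons in total. By Lemma~\ref{lem:acc}, the event $\mathcal E$ that all of them are accurate has probability at least $1-K^{-2}$.

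Suppose that $\mathcal E$ occurs. Since $8m\theta L=\varepsilon/8$, Corollary~\ref{cor:nest} shows that each completed call to $\cA_m$ decreases $f$ by at least
\[
\frac\varepsilon8\cdot2^{mb}n\delta=\frac{2^{mb}n\varepsilon^2}{64\rho}.
\]
As $f(x_0)-\inf f\leq\Delta$, at most $64K/(2^{mb}n)$ calls are completed. Together they make at most $64(7/8)^mK/n$ runs of $\cA$ and at most $64\sqrt K$ comparisons. The one unfinished call can add at most $2^{mb}\leq K^{1/4}$ of each. Hence the abort rule is never triggered, and the method is halted by an accurate run of $\cA$.

We also need a bound that holds off $\mathcal E$. An output of $\cA$ always satisfies $\|\nabla f(u_{t^*})\|\leq\frac34\varepsilon+2L\leq3L$. Lemma~\ref{lem:env}(i) gives $\|\nabla f(x_0)\|^2\leq4\rho\Delta$. Since $N\leq K$, in both cases $\|\nabla f(\bar x)\|^2\leq9K\varepsilon^2$. The event $\mathcal E$ is decided before $t^*$ is drawn, so Lemma~\ref{lem:acc} yields
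\[
\EE\|\nabla f(\bar x)\|^2\leq0.94\,\varepsilon^2+9\varepsilon^2/K\leq\varepsilon^2 .
\]

Finally, we count oracle calls. A run of $\cA$ uses $nB\leq128\,n(1+\sigma^2/\varepsilon^2)$ of them. By \eqref{eq:sizes}, a comparison uses $JB'=O((1+\sigma^2/\varepsilon^2)\log^3K)$. The abort rule therefore limits the total to a universal multiple of
\begin{equation}\label{eq:count}
\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big((7/8)^mK+K^{3/4}+\sqrt K\log^3K\Big)
=O\Big(\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)(7/8)^mK\Big),
\end{equation}
where we used the last inequality in \eqref{eq:sizes}. To conclude, recall that $\sigma=4L$ and note that $m\geq\frac1{128}(N^{-1}\log K)^{1/3}$.
\end{proof}

The theorem tells us how large the gap must be in order to gain a prescribed factor.

\begin{cor}[Where the linear bound fails]\label{cor:threshold}
There is a universal constant $A$ with the following property. If $F\geq2$ and $K\geq\exp(AN\log^3F)$, then fewer than $NK/F$ oracle calls suffice to find, with probability at least $3/4$, a point with $\|\nabla\varphi_{1/(2\rho)}(x)\|\leq\varepsilon$.
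\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$ and use Markov's inequality. The number of calls is at most $16C\,NK\,F^{-c(A/4)^{1/3}}$, which is below $NK/F$ when $A$ is large enough.
\end{proof}

Taking $F=2^{29}$, we see that the lower bound of Li and Pan becomes false if the constant $1/200$ in \eqref{eq:LP} is replaced by a sufficiently large universal constant.

\subsection{Extrapolated stochastic gradient method for smooth minimization}\label{sec:smooth}
Suppose now that $r=0$ and that $g$ is $L$-Lipschitz with $\rho$-Lipschitz gradient. Let $\Delta\geq g(x_0)-\inf g$. In place of the second moment bound in (A3), assume that for some $\sigma\geq0$,
\[
\EE_\xi\|G(x,\xi)-\nabla g(x)\|^2\leq\sigma^2\qquad\text{for all }x .
\]
The stochastic gradient method then achieves $\EE\|\nabla g(x)\|^2\leq\varepsilon^2$ with $O((1+\sigma^2/\varepsilon^2)K)$ calls \cite[Corollary 2.2]{GL13}. This bound improves by the same factor as before.

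\begin{cor}[Smooth Lipschitz functions]\label{cor:smooth}
In this setting, a point with $\EE\|\nabla g(x)\|^2\leq\varepsilon^2$ can be found with at most
\[
C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)K\exp\big(-c\,(N^{-1}\log K)^{1/3}\big)
\]
oracle calls.
\end{cor}

\begin{proof}
If $m=0$, use the stochastic gradient method. Otherwise take $f=\psi=g$ and $q=0$. The three conclusions of Lemma~\ref{lem:env} hold, with $V$ the average of $B$ stochastic gradients projected onto $\mathbb B(0,L)$. The proofs of Lemma~\ref{lem:acc} and Theorem~\ref{thm:main}, up to and including \eqref{eq:count}, use only these conclusions and $f(x_0)-\inf f\leq\Delta$.
\end{proof}

The lower bounds $\Omega(K)$ and $\Omega(K\sigma^2/\varepsilon^2)$ of \cite{CDHS20,ACDFSW23} place no restriction on the Lipschitz constant of $g$. Corollary~\ref{cor:smooth} shows that they cannot hold when $L=o(\varepsilon\sqrt{\log K})$.

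\subsection{No fixed power of the gap can be saved}\label{sec:lower}
In view of the fixed-dimensional result of \cite{LW26}, one might hope for a dimension-free bound that is polylogarithmic in $K$, at the price of a worse dependence on $N$. The next theorem rules this out. It even excludes every bound $\Phi(N)K^{1-c}$ with a universal $c>0$, whatever the function $\Phi$.

\begin{thm}[Lower bound for large gaps]\label{thm:lower}
Let $\gamma\in(0,1)$ and $\varepsilon\leq c\gamma^3L$. There is $c_\gamma>0$, depending only on $\gamma$, such that the following holds whenever $K\geq1/c_\gamma$. For every randomized algorithm making at most $c_\gamma K^{1-\gamma}$ oracle calls, there is an instance of \eqref{eq:problem} on which \eqref{eq:goal} fails. In this instance, the dimension is large, the oracle is exact, $r$ is the indicator function of a ball, and $U$ is the concentric open ball of twice the radius.
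\end{thm}

The proof hides a long path in the objective, in the tradition of \cite{Vav93}. We use sup-convolution \cite{LL86} to obtain weak convexity, and the zero-chain and random rotation technique of \cite{WS16,CDHS20} to handle arbitrary algorithms. The symbols introduced below are local to this section. Set
\[
\beta=2^{1/(1-\gamma)},\qquad\mu=\frac{1-2/\beta}3,\qquad\Lambda=\frac4\mu,\qquad\kappa=\frac{\mu^2}{64(\Lambda+2)},
\]
\[
R_0=\frac{12}\kappa,\qquad M=5(\Lambda+2)(R_0+12).
\]
Note that $\mu\geq\gamma/6$ and $\kappa\geq\mu^3/384$. Let $n=2^b\geq4$. For $1\leq i\leq n$, put $a_i=2M\beta^{\nu(i)}$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. Write $A_i=a_1+\dots+a_i$ and $A_0=0$. Let $\Gamma\subset\R^n$ be the polygonal path that starts at the origin and whose $i$th edge raises coordinate $i$ from $0$ to $a_i$.

Our first lemma bounds the convexity defect of $\Gamma$. Such bounds are a familiar way to exclude critical points of a distance function; compare \cite{ALS13}.

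\begin{lem}\label{lem:path}
Every subarc of $\Gamma$ of length $\ell$ contains a straight piece of length at least $\mu\ell$. Moreover, if $\bar p$ is a convex combination of points $p^l\in\Gamma$, then
\[
\dist(\bar p,\Gamma)\leq(1-\mu^2/8)\max_l\|p^l-\bar p\| .
\]
\end{lem}

\begin{proof}
Let $v$ be the largest value of $\nu$ on an interval of indices. This interval lies strictly between two consecutive multiples of $2^{v+1}$, so it contains at most $2^{v-j}$ indices with $\nu=j$. The corresponding edges thus have total length at most $2M\beta^v/(1-2/\beta)$. A subarc consists of such a run of whole edges and at most two partial edges. One of these three parts has length at least $\ell/3$, and the first claim follows.

Let $p'$ and $p''$ be the first and last of the points $p^l$ along $\Gamma$. Let $u_1,u_2,\ldots$ be the mutually orthogonal vectors that make up the subarc between them. Then $\bar p=p'+\sum_jt_ju_j$ with $1\geq t_1\geq t_2\geq\dots\geq0$. The longest vector $u_k$ satisfies $\|u_k\|\geq\mu\|\bar p-p'\|$. If $t_k\geq1/2$, the squared distance from $\bar p$ to the point $p'+\sum_{j<k}u_j+t_ku_k\in\Gamma$ equals
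\[
\sum_{j<k}(1-t_j)^2\|u_j\|^2+\sum_{j>k}t_j^2\|u_j\|^2\leq\|\bar p-p'\|^2-\frac{\|u_k\|^2}4\leq\Big(1-\frac{\mu^2}4\Big)\|\bar p-p'\|^2 .
\]
If $t_k<1/2$, apply the same argument starting from $p''$.
\end{proof}

To measure progress along $\Gamma$, let $S=\min\{S_0,\ldots,S_{n-1},A_n\}$, where
\begin{align*}
S_0(z)&=z_1+\Lambda\max_{j\geq1}(z_j-M)_+,\\
S_i(z)&=A_{i-1}+z_i+\tfrac12(M-z_i)_++z_{i+1}+\Lambda\max_{j>i}(z_j-M)_+\qquad(i\geq1).
\end{align*}
These functions are $(\Lambda+2)$-Lipschitz. With $\omega=n^{-1/2}$ and $Q=[-\omega,\omega]^n\subset\mathbb B(0,1)$, define
\[
H(z)=\max\{\dist(z,\Gamma+Q),R_0\}-\kappa S(z),\qquad h(y)=\max_z\big\{H(z)-\tfrac12\|z-y\|^2\big\}.
\]
Both $H$ and $h$ are $2$-Lipschitz, $H\leq h\leq H+2$, and $h$ is $1$-weakly convex. The set $\partial h(y)$ is the convex hull of the vectors $z-y$ over all maximizers $z$. Each such vector is a Clarke subgradient of $H$ at $z$, and in particular $\|z-y\|\leq2$.

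\begin{lem}\label{lem:slope}
If $y_{n-1}\leq2$, then $\dist(0,\partial h(y))\geq\kappa/4$.
\end{lem}

\begin{proof}
We first examine $S$ near an edge $k<n$. Let $p$ lie on this edge, at arclength $\tau=A_{k-1}+p_k$. Then $S_{k-1}(p)=\tau+\Lambda(p_k-M)_+$ and $S_k(p)=\tau+\frac12(M-p_k)_+$, so the smaller of the two equals $\tau$. The number $A_n$ and the values $S_i(p)$ with $i>k$ are at least $\tau+M/2$. For $i\leq k-2$, Lemma~\ref{lem:path} gives $\max_{j>i}p_j\geq\max\{2M,\mu(\tau-A_i)\}$, whence
\[
S_i(p)\geq A_i+2(\tau-A_i)\geq\tau+2M .
\]
By the choice of $M$, it follows that $S=\min\{S_{k-1},S_k\}$ within distance $R_0+12$ of edge $k$. Consequently,
\begin{equation}\label{eq:partial}
\partial S/\partial z_k\geq1/2\quad\text{almost everywhere within distance $R_0+12$ of edge $k<n$.}
\end{equation}

By Clarke's calculus \cite[Chapter 2]{Cla83}, any $\zeta\in\partial h(y)$ can be written as
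\begin{equation}\label{eq:form}
\zeta=w-\kappa\pi,\qquad w=\sum_l\lambda_l\frac{z^l-p^l}{\|z^l-p^l\|}.
\end{equation}
Here $\pi$ is a convex combination of Clarke subgradients of $S$ on $\mathbb B(y,2)$, so $\kappa\|\pi\|\leq\mu^2/64$. Each $z^l$ lies in $\mathbb B(y,3)$, the point $p^l$ is a nearest point of $\Gamma$ to $z^l$, and $\|z^l-p^l\|\geq R_0$. The weights $\lambda_l\geq0$ have sum at most one, and the sum equals one if $\ell:=\dist(y,\Gamma)>R_0+3$. Note that $\|y-p^l\|\leq\ell+6$.

\emph{Case 1: $\ell>R_0+3$.} Put $\bar p=\sum_l\lambda_lp^l$ and $e=\|y-\bar p\|$. The $l$th unit vector in \eqref{eq:form} is within $6/\ell$ of $(y-p^l)/\ell$, so $e\leq\ell\|w\|+6$. Lemma~\ref{lem:path} gives $\ell\leq e+(1-\mu^2/8)(\ell+6+e)$. Combining the two inequalities, we get $\mu^2\ell/8\leq2\ell\|w\|+18$. Since $R_0\geq288/\mu^2$, we conclude that $\|w\|\geq\mu^2/32$ and $\|\zeta\|\geq\mu^2/64\geq\kappa$.

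\emph{Case 2: $\ell\leq R_0+3$.} Call an edge \emph{close} if it meets $\mathbb B(y,R_0+9)$. Every edge containing some $p^l$ is close. Edge $n$ is not close, because $y_{n-1}\leq2$. Nonadjacent edges are at least $2M$ apart, so there is either one close edge or two consecutive ones. We claim that some close edge $j$ satisfies $(z^l-p^l)_j\leq3$ for all $l$.

If only edge $k$ is close, then $p^l$ is not its terminal vertex, and so $(z^l-p^l)_k\leq0$. Suppose that edges $k$ and $k+1$ are close, and write $s=z^l_k-a_k$ and $t=z^l_{k+1}$. Coordinates $k$ and $k+1$ of $z^l-p^l$ are $(s_+,t)$ if $p^l$ lies on edge $k$, and $(s,\min\{t,0\})$ if it lies on edge $k+1$. If $y_k\leq a_k$, then $s\leq3$ and $j=k$ works. If $y_k>a_k$, then $s\geq-3$ and $j=k+1$ works. Indeed, when $p^l$ lies on edge $k$, its optimality gives $s_+^2+t^2\leq s^2+\min\{t,0\}^2$, and hence $t\leq3$. This proves the claim.

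The claim and \eqref{eq:partial} give $\zeta_j\leq3/R_0-\kappa/2=-\kappa/4$.
\end{proof}

\begin{lem}\label{lem:chain}
Let $0\leq i\leq n-2$. On the set $\{y:|y_j|\leq\omega\text{ for all }j>i\}$, the function $h$ depends only on $y_1,\ldots,y_{i+2}$.
\end{lem}

\begin{proof}
For such $y$, we may restrict the maximum defining $h(y)$ to points $z$ with $|z_j|\leq3$ for all $j>i$. At these points, $S_l\geq S_{i+1}$ for $l>i+1$, and $(z_j-M)_+=0$ for $j>i$. Thus $S(z)$ depends only on $z_1,\ldots,z_{i+2}$.

Suppose that $p\in\Gamma$ lies beyond edge $i+1$. Setting its coordinates $j>i$ to zero gives a point of $\Gamma$ and lowers $\dist^2(z,p+Q)$ by at least $(2M-4)^2-18>0$. Hence $\dist^2(z,\Gamma+Q)$ is the sum of a function of $z_1,\ldots,z_{i+1}$ and of $\sum_{j>i+1}(|z_j|-\omega)_+^2$.

Now obtain $z'$ from $z$ by setting $z'_j=y_j$ for $j>i+2$. The preceding observations give $H(z)\leq H(z')+\|z-z'\|^2/(2R_0)$, while $\|z-y\|^2=\|z'-y\|^2+\|z-z'\|^2$. So the maximum may be taken over the points $z'$ alone. For these, the objective does not depend on the coordinates $y_j$ with $j>i+2$.
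\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:form}, we have $\langle\zeta,y\rangle\geq0$ for all $\zeta\in\partial h(y)$ once $\|y\|$ is large. We can therefore choose $R\geq1$ so that $\langle\zeta,y\rangle\geq-\kappa R/16$ for all $y$ and all $\zeta\in\partial h(y)$. Let $W\in\R^{d\times n}$ be a uniformly random matrix with orthonormal columns. Take $g(x)=h(W^\top x)$ and $x_0=0$, and let $r$ be the indicator function of $\mathbb B(0,R)$. The oracle returns the subgradient of least norm. By the choice of $R$, adding a normal vector of the ball lowers the norm of a subgradient of $g$ by at most $\kappa/16$. Lemma~\ref{lem:slope} therefore gives
\begin{equation}\label{eq:nonstat}
\dist(0,\partial\varphi(x))>\kappa/8\qquad\text{whenever }(W^\top x)_{n-1}\leq2 .
\end{equation}

Fix an algorithm that makes $T\leq n/2-1$ queries $x^1,\ldots,x^T$ and outputs $x^{T+1}$. In an auxiliary run, answer the $t$th query with the columns of $W$ beyond the first $2t$ replaced by zero. Then $x^t$ is determined by the seed and the first $2t-2$ columns. Given these, each later column is uniform on a unit sphere in a subspace of dimension at least $d-n$. For large $d$, it follows that with probability at least $1/2$,
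\[
|(W^\top x^t)_j|<\omega\qquad\text{for all $t\leq T+1$ with $\|x^t\|\leq2R$ and all $j>2t-2$.}
\]
On this event, the auxiliary run coincides with the true run, by Lemma~\ref{lem:chain}. We claim that also $\|\nabla\varphi_{1/2}(x^{T+1})\|>\kappa/8$. Otherwise, the proximal point $\hat x\in\mathbb B(0,R)$ of $x^{T+1}$ would lie within $\kappa/16$ of it. Then $\|x^{T+1}\|\leq2R$ and $(W^\top\hat x)_{n-1}\leq2$, contradicting \eqref{eq:nonstat}. By averaging, for some fixed $W$ the claimed inequality holds with probability at least $1/2$ over the seed.

It remains to rescale. Put $\eta=16\varepsilon/\kappa$ and replace $\varphi$ by $(\eta^2/\rho)\varphi(\rho\,\cdot/\eta)$. The new $g$ is $\rho$-weakly convex, and it is $L$-Lipschitz provided that $\varepsilon\leq\kappa L/32$. This condition follows from $\varepsilon\leq c\gamma^3L$. The new envelope $\varphi_{1/(2\rho)}$ has gradient norm above $2\varepsilon$ at the output with probability at least $1/2$, so \eqref{eq:goal} fails. By Lemma~\ref{lem:path}, the gap is at most
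\[
\frac{\eta^2}\rho(\kappa A_n+2)\leq C_\gamma\beta^b\,\frac{\varepsilon^2}\rho,
\]
where $C_\gamma$ depends only on $\gamma$. Choosing the largest $b$ with $C_\gamma\beta^b\leq K$ gives $n=2^b\geq\frac12(K/C_\gamma)^{1-\gamma}$, which completes the proof.
\end{proof}

\end{document}
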